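# The Price of Size Control When Regression Errors Have a Finite Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unrestricted stationary autocorrelation, the usual robust tests for a mean or a trend have size one. We consider Gaussian errors generated by an arbitrary causal linear filter started from rest at most $m$ periods before the sample, with $m$ known. For every fixed design, we determine the order in $m$ of the distance from the null beyond which some test of correct size has power at least one half under i.i.d. errors. For polynomial trends the bounds are uniform in the sample size $n$. In particular, a mean can be tested with correct size and uniform consistency under i.i.d. errors if and only if $m=o(n^{3/2})$.

## 1 Introduction

Tests that studentize the least squares estimator by a long-run variance estimator, as in Newey and West (1987) or Kiefer and Vogelsang (2002), are routine in time series regression. Preinerstorfer and Pötscher (2016) showed that they can fail completely in finite samples. Pötscher and Preinerstorfer (2018), henceforth PP, asked when a larger critical value repairs them. For Gaussian errors the following is known.

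1. For stationary errors with arbitrary spectral density, a size-controlling critical value exists under a condition on the design and the hypothesis that holds generically (PP, Theorems 3.2, 3.8 and 3.9).
2. The condition fails for hypotheses on an intercept, a polynomial trend or a cycle. The size is then one for every critical value (PP, Remark 3.5; Pötscher and Preinerstorfer, 2019).
3. For stable autoregressions of fixed order with zero starting values at date zero, size can always be controlled (PP, Appendix J).

The third statement rests on compactness and gives no bound on the critical value. It requires a known order. It also ties the origin of the process to the start of the sample, which PP consider hard to justify. We ask how far this statement can be improved, and how it turns into the second one as the origin recedes.

We allow *every* causal linear filter and assume only that it was started at most $m$ periods before the sample. The price of size control is measured in two ways. One is the smallest valid critical value of a given statistic. The other is the *separation radius*: the distance from the null, in standard errors, beyond which some valid test has power at least $1/2$ under i.i.d. errors. Lower bounds on this radius apply to all tests. For Gaussian errors and levels $\alpha\le1/4$ we obtain the following results.

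**Arbitrary designs.** For fixed $n$, and for statistics comparable to the $F$-statistic, both prices are determined by the zeros of one polynomial. They are bounded in $m$, polynomial, exponential or infinite, and we give the exact order. The condition of PP says precisely that this polynomial has no zero on the unit circle.

**Polynomial trends.** For the coefficient of $t^j$ in a trend with $k$ terms, and fixed $\alpha$, the radius is of exact order $(1+m/n)^{k-j}$, uniformly in $n\ge2k$ and $m$. The Bartlett statistic with bandwidth $n$ attains this order. Thus, if $m=O(n)$, a single critical value is valid for all these sample sizes and all filters, including fractional and explosive ones.

**The mean.** We give an explicit valid critical value for Bartlett statistics. Its constant is exact as $m/n\to\infty$, and an AR(2) cycle is then least favorable. The radius is of order $m/(n\alpha)$ if $m\ge n/\alpha^2$. It is only of order $\log(1/\alpha)$ if $m=0$ and $n\ge2+\log(1/\alpha)$. We do not determine the dependence on $\alpha$ between these two regimes.

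Starting the errors before the sample is an established device. Canjels and Watson (1997) use it for inference on a linear trend with one autoregressive root near unity, and Phillips and Magdalinos (2009) obtain Cauchy limits under remote initializations. Vogelsang (1998), Bunzel and Vogelsang (2005) and Müller (2014) construct tests for trends or means that allow a root at or near unity. Andrews, Li and Zheng (2026) allow an arbitrary initial condition in inference on an autoregressive coefficient. All of these restrict the dynamics. We know of no earlier bounds that are uniform over all filters.

Section 2 fixes the framework, and Sections 3–5 present the three groups of results. Appendix A collects auxiliary results, and Appendices B–D contain the proofs.

## 2 Framework

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of rank $k$ and $1\le k<n$. The null hypothesis is $R\beta=r$, where $R$ has full row rank $q\ge1$. As in PP, put $\mathfrak M=\operatorname{span}(X)$ and $\mathfrak M_0=\{X\beta:R\beta=r\}$, and let $\mathfrak M_0^{lin}$ be the linear space parallel to $\mathfrak M_0$. We write $\hat\beta$ and $\hat u$ for the least squares estimator and residual, $\Pi_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$, and $P_{\mu,\Sigma}$ for a Gaussian law. The vector of ones is $e_+$. **Throughout, $0<\alpha\le1/4$.**

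Fix an integer $m\ge0$ and put $N=n+m$. The errors are

$$
\mathbf u_t=\sum_{s=1-m}^{t}\psi_{t-s}\,\varepsilon_s,\qquad t=1,\dots,n. \tag{1}
$$

Here the $\varepsilon_s$ are independent standard normal variables, and $\psi=(\psi_0,\dots,\psi_{N-1})$ is any real vector with $(\psi_0,\dots,\psi_m)\ne0$. The resulting covariance matrices are positive definite, and we denote their set by $\mathfrak C_m$. The scale is absorbed in $\psi$.

**Remark 2.1.** *(Scope of the model)* (i) Leading zeros in $\psi$ postpone the start. Hence $\mathfrak C_m\subseteq\mathfrak C_{m+1}$, and $m$ is only an upper bound on the age of the process.

(ii) The model contains the stationary moving averages of order at most $m$. It also contains all ARMA and fractional processes started from rest within the last $m$ periods, whatever their orders and roots.

(iii) Up to scale, $\mathfrak C_0$ is the union over all orders of the stable autoregressive models in Appendix J of PP. To see this, take $\psi_0=1$ and let $f$ be the Taylor polynomial of degree $n-1$ of $-\log\sum_i\psi_iz^i$. A sufficiently long Taylor polynomial of $e^{f}$ has no zero in the closed unit disk. Its reciprocal has initial coefficients $\psi_0,\dots,\psi_{n-1}$.

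The *size* of a test is its supremal rejection probability over $\mu\in\mathfrak M_0$ and $\Sigma\in\mathfrak C_m$.

**Definition 2.1.** For a statistic $T$, let $C_m(\alpha)$ be the infimum of all $C$ for which $\{T\ge C\}$ has size at most $\alpha$. A possibly randomized test *resolves* $d>0$ if its power at $P_{\mu,I_n}$ is at least $1/2$ for every $\mu\in\mathfrak M$ with $\operatorname{dist}(\mu,\mathfrak M_0)\ge d$. The *separation radius* $\Delta_m(\alpha)$ is the infimum of all $d$ resolved by some test of size at most $\alpha$. An empty infimum is $\infty$.

For $q=1$ the distance is $|R\beta-r|$ divided by the standard error of $R\hat\beta$. Since $I_n\in\mathfrak C_m$, the Neyman–Pearson lemma gives

$$
\Delta_m(\alpha)\ge\Phi^{-1}(1-\alpha)>0.67. \tag{2}
$$

We write $\lesssim$ for inequality up to a positive constant, and $\asymp$ if this holds in both directions.

## 3 Size control of tests of affine restrictions: Arbitrary designs

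Put $F(y)=\operatorname{dist}^2(X\hat\beta(y),\mathfrak M_0)/\|\hat u(y)\|^2$.

**Assumption 1.** $T$ is measurable, and $c_1F\le T\le c_2F$ holds outside $\mathfrak M$ for some constants $0<c_1\le c_2<\infty$.

Consider a Wald statistic based on $\hat\beta$ whose covariance estimator is quadratic in $\hat u$ and positive definite for $\hat u\ne0$. It satisfies Assumption 1 by compactness of the unit sphere. In the notation of PP, this covers $T_{E,\mathsf W}$. It also covers $T_w$ with positive definite weights in the generic case $\mathsf B=\operatorname{span}(X)$.

**Definition 3.1.** Associate with $a\in\mathbb R^n$ the polynomial $a(z)=\sum_ta_tz^{n-t}$. For a proper subspace $\mathcal L$ of $\mathbb R^n$, let $g_{\mathcal L}$ be the monic greatest common divisor of $\{a(z):a\in\mathcal L^\perp\}$. Put

$$
h=g_{\mathfrak M}\big/g_{\mathfrak M_0^{lin}}.
$$

This is a polynomial because $\mathfrak M^\perp\subseteq(\mathfrak M_0^{lin})^\perp$. Let $\varrho$ be the smallest modulus of a zero of $h$, with $\varrho=\infty$ if $h=1$. If $\varrho<\infty$, let $\delta$ be the largest multiplicity of a zero of modulus $\varrho$.

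**Theorem 3.1.** *Fix $n$, $X$, $R$, $r$, $\alpha$, and a statistic $T$ satisfying Assumption 1.*

1. *If $\varrho=0$, then $\{T\ge C\}$ has size one for all $C$ and $m$, and $\Delta_m(\alpha)=\infty$ for all $m\ge n$.*
2. *If $\varrho>0$, then $C_m(\alpha)^{1/2}\asymp\Delta_m(\alpha)\asymp\Gamma_m$, with constants independent of $m\ge0$, where*

$$
\Gamma_m=\begin{cases}1&\text{if }\varrho>1,\\ (n+m)^{\delta}&\text{if }\varrho=1,\\ (n+m)^{\delta-1}\varrho^{-m}&\text{if }0<\varrho<1.\end{cases}
$$

**Remark 3.2.** *(Relation to the stationary case)* Apply $(z\,d/dz)^s$ to $z^{-n}a(z)$. This shows that $z_0\ne0$ is a zero of $g_{\mathcal L}$ of multiplicity at least $d$ if and only if $\mathcal L$ contains the real and imaginary parts of $(t^sz_0^{-t})_{t\le n}$ for all $0\le s<d$. With $\rho$ as in Definition 3.1 of PP, the multiplicity of $e^{i\gamma}$ in $h$ is therefore

$$
\rho(\gamma,\mathfrak M)-\rho(\gamma,\mathfrak M_0^{lin}).
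$$

The condition in Theorem 3.8 of PP is that this difference vanishes for every $\gamma$. If the condition fails and $h$ has no zero inside the disk, the largest difference is the exponent in Theorem 3.1.

**Example 3.1.** For the mean, $h=z-1$. For the exclusion of a cycle of frequency $\gamma\in(0,\pi)$ from a model consisting of that cycle and an intercept, $h=z^2-2z\cos\gamma+1$. In both cases the radius grows linearly in $m$. For the single regressor $\lambda^t$ with $\lambda>1$, we get $h=z-1/\lambda$ and growth of order $\lambda^m$.

**Example 3.2.** Let $X$ consist of an intercept and a level shift after date $t_0$, and test the shift. If $1\le t_0\le n-2$, then $h=1$, and one critical value serves for all $m$. If $t_0=n-1$, then $h=z$. By Remark 2.1(iii), the size control in Appendix J of PP then cannot be made uniform in the autoregressive order, for any $T$ satisfying Assumption 1.

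## 4 Size control in polynomial trend regression: Uniformity in sample size

Let $X$ have columns $(t^i)_{t\le n}$ and coefficients $\beta_i$, for $i=0,\dots,k-1$. We test $\beta_j=r$. Here $h=(z-1)^{k-j}$, so that $\delta=k-j$. Let $v$ be the diagonal element of $(X'X)^{-1}$ belonging to $\beta_j$. For an integer bandwidth $1\le M\le n$, put

$$
T=\frac{(\hat\beta_j-r)^2}{v\,\hat\omega},\qquad 
\hat\omega=\frac1n\sum_{s,t=1}^n\Big(1-\frac{|s-t|}{M}\Big)_+\hat u_s\hat u_t. \tag{3}
$$

This is the statistic of Section 3.4.C of PP with Bartlett weights. Over all stationary Gaussian errors, it leads to size one for every critical value.

**Theorem 4.1.** *Put $\tau=1+m/n$. There is a constant $c$, depending only on $k$, such that for all $n\ge2k$, $m\ge0$ and $0<\alpha\le1/4$,*

$$
c^{-1}\min(\alpha^{-1},\tau^{1/2})\,\tau^{\delta}\ \le\ \Delta_m(\alpha)\ \le\ c\,\alpha^{-1}\tau^{\delta}. \tag{4}
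$$

*For the statistic (3), the same two bounds hold for $(M\,C_m(\alpha)/n)^{1/2}$, for every $1\le M\le n$. The upper bound in (4) is attained by a test based on (3) with $M=n$.*

The bounds match for fixed $\alpha$. They also match in $\alpha$ once $m\ge n/\alpha^2$.

**Corollary 4.2.** *Fix $k$, $j$ and $\alpha$, and let $m=m_n$. The following are equivalent.*

1. *There are tests of size at most $\alpha$ whose infimal power over $\{|\beta_j-r|\ge b\}$, under i.i.d. standard normal errors, tends to one for every $b>0$.*
2. $m_n=o\big(n^{(k+1/2)/(k-j)}\big)$.

The threshold is $n^{3/2}$ for a mean. In a linear trend it is $n^{5/2}$ for the slope and $n^{5/4}$ for the intercept.

**Remark 4.3.** (i) *(Smaller models)* The lower bounds persist if size is required only over stable, invertible ARMA$(k+1,k+1)$ processes of age at most $m$. Replace each generating function $\psi(z)$ in the proof by $\psi(\lambda z)$ and let $\lambda\uparrow1$. The laws converge in total variation. Knowing that the filter is of this kind therefore does not improve the rate.

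(ii) *(Larger models)* The upper bounds in Theorems 3.1 and 4.1 persist for finite sums of independent processes (1). Their proofs bound the expectation of one quadratic form by that of another, and such inequalities can be added.

## 5 Sharper results for the location model

### 5.1 The exact constant

Let $X=e_+$. Then (3) is the Newey–West statistic, which is $T_w$ of PP with Bartlett weights. For $a\ge b^2$ put

$$
\phi_\alpha(a,b)=\cot(\pi\alpha)\sqrt{a-b^2}+\sqrt{\cot^2(\pi\alpha)(a-b^2)+a},
$$

and define

$$
\kappa_\alpha=\max_{\pi/2\le\theta\le\pi}\phi_\alpha(a_\theta,b_\theta),\qquad
a_\theta=\frac{\theta-\sin\theta\cos\theta}{\theta^2(\theta+\sin\theta\cos\theta)},\qquad
b_\theta=\frac{\sin^2\theta}{\theta(\theta+\sin\theta\cos\theta)}.
$$

Let $\Omega_0$ be the value of $\hat\omega/n$ at the data vector $(1,2,\dots,n)'$.

**Theorem 5.1.** *In the location model, for all $n\ge2$, $1\le M\le n$ and $m\ge0$, the test that rejects when*

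$$
T^{1/2}\ge\frac{\kappa_\alpha(n+m)+2n}{\Omega_0^{1/2}} \tag{5}
$$

*has size at most $\alpha$. For fixed $\alpha$, along every sequence $(n,M,m)$ with $m/n\to\infty$,*

$$
\frac{(\Omega_0\,C_m(\alpha))^{1/2}}{m}\to\kappa_\alpha.
$$

*The limit is unchanged if only AR(2) filters are admitted.*

Numerically, $\kappa_{0.05}\approx6.99$, and the least favorable cycle has a period of about $3.1m$. For $M=n$ one has $\Omega_0=(n^2-n^{-2})/60$. Hence the smallest valid 5% critical value for $T^{1/2}$ is about $54\,m/n$ when $n$ and $m/n$ are large. We do not claim that the constants in (5) are sharp for small $m/n$.

### 5.2 Errors of age zero

For $m=0$ there is a valid test that uses Student's table. We describe it for any design with $q=1$.

Split the first $Jp\le n$ observations into $J\ge2$ consecutive blocks $(\mathbf Y_i,X_i)$ of length $p$, and suppose that $X_1$ has rank $k$. Put $a'=R(X_1'X_1)^{-1}X_1'$, and let $\tilde\beta_i$ be the least squares estimator from the first $i$ blocks. Define

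$$
d_1=a'\mathbf Y_1-r,\qquad d_i=a'(\mathbf Y_i-X_i\tilde\beta_{i-1}),\quad i=2,\dots,J.
$$

**Proposition 5.2.** *If $m=0$, the test that rejects when*

$$
|d_1|\ge t_{J-1,1-\alpha/2}\Big(\frac1{J-1}\sum_{i=2}^Jd_i^2\Big)^{1/2}
$$

*has size at most $\alpha$. Here $t_{J-1,1-\alpha/2}$ is the Student quantile.*

The use of blocks and Student critical values recalls Ibragimov and Müller (2010). Their test requires approximately independent blocks, which is not needed here.

**Theorem 5.3.** *There is an absolute constant $c$ such that, in the location model with $n\ge2+\log(1/\alpha)$,*

$$
\tfrac15\log(1/\alpha)\le\Delta_0(\alpha)\le c\log(1/\alpha).
$$

With a known covariance matrix the order would be $\sqrt{\log(1/\alpha)}$.

## Appendix A: Auxiliary results

Subtracting an element of $\mathfrak M_0$ from the data, we assume $r=0$ from now on. Under the null, $F$ and the statistic (3) take the same values at $\mathbf Y$ as at $\mathbf U$.

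We identify the random variable $\sum_{i=0}^{N-1}x_i\varepsilon_{n-i}$ with the vector $x\in\mathbb R^N$. Its standard deviation, written $\|\cdot\|_*$, is the Euclidean norm of $x$. Let $S=S_N$ be the shift $Sx=(0,x_0,\dots,x_{N-2})$. Then $\|S\|\le1$ and $S^N=0$, and (1) reads

$$
\mathbf u_t=S^{n-t}\psi. \tag{6}
$$

The first two lemmas are of a standard kind. The convexity argument in the first goes back to Hájek (1962). For results like the second, see Böttcher and Grudsky (2005).

**Lemma A.1.** *Let $Q$ be a nonnegative quadratic form and $L$ a linear form in the same standard Gaussian vector, with $EQ=EL^2=1$.*

1. *For $x>0$, $\Pr(Q\le x)\le\sqrt{ex}$.*
2. *For $x>1$, $\Pr(L^2\ge x^2Q)\le1/x$.*

**Proof.** 1. The eigenvalues $\lambda_i$ of $Q$ sum to one, so $Ee^{-Q/(2x)}=\prod_i(1+\lambda_i/x)^{-1/2}\le\sqrt x$. Apply Markov's inequality.

2\. The form $L^2-x^2Q$ has trace $1-x^2<0$ and at most one positive eigenvalue $\lambda\le1$. If it has none, the probability is zero. Otherwise its negative eigenvalues $-\lambda_i$ satisfy $\Lambda:=\sum_i\lambda_i=\lambda+x^2-1\ge x^2\lambda$. The survival function of $\chi_1^2$ is convex. For independent standard normal $Z_i$, Jensen's inequality thus gives

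$$
\Pr\Big(\lambda Z_0^2\ge\sum_i\lambda_iZ_i^2\Big)\le\Pr(\lambda Z_0^2\ge\Lambda Z_1^2)\le\Pr(|Z_0/Z_1|\ge x)\le1/x.\qquad\blacksquare
$$

By Part 1 and Markov's inequality, any two nonzero nonnegative quadratic forms satisfy

$$
\Pr\Big(x^2\le\frac{Q_1/Q_2}{EQ_1/EQ_2}\le x^{-2}\Big)\ge1-2x-2\sqrt{ex},\qquad 0<x<1. \tag{7}
$$

**Lemma A.2.** *If $\varrho>0$, then $\|h(S_N)^{-1}\|$ is of exact order $1$, $N^\delta$ or $N^{\delta-1}\varrho^{-N}$ in $N\ge1$, according as $\varrho>1$, $\varrho=1$ or $\varrho<1$.*

**Proof.** The norm is at least $1/|h(0)|$. It is at most the sum of the moduli of the first $N$ Taylor coefficients of $1/h$. These are summable if $\varrho>1$. Otherwise, by partial fractions, the $i$th is $O((1+i)^{\delta-1}\varrho^{-i})$. It remains to prove the lower bounds for $\varrho\le1$.

Write $h=(1-z/z_0)^\delta h_1$ with $|z_0|=\varrho$. Since $\|h_1(S)\|$ is bounded in $N$,

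$$
\|h(S)^{-1}\|\gtrsim\|(I-S/z_0)^{-\delta}\|=\|(I-S/\varrho)^{-\delta}\|.
$$

The equality follows by conjugation with a diagonal unitary matrix. The last matrix has entries $\binom{i+\delta-1}{\delta-1}\varrho^{-i}$ on its $i$th subdiagonal. For $\varrho<1$, use its corner entry. For $\varrho=1$, use the sum of its entries divided by $N$. $\blacksquare$

**Lemma A.3.** *Let $\hat s_t=\hat u_1+\dots+\hat u_t$. The estimator in (3) satisfies*

$$
\hat\omega\le\frac Mn\|\hat u\|^2,\qquad \sum_{t=1}^n\hat s_t^2\le\lceil n/M\rceil^2nM\hat\omega\le\frac{4n^3}{M}\hat\omega.
$$

**Proof.** Extend $\hat u$ by zeros and put $B_l=\hat u_{l+1}+\dots+\hat u_{l+M}$. Then $nM\hat\omega=\sum_{l\in\mathbb Z}B_l^2$, and the Cauchy–Schwarz inequality gives the first claim. For the second, apply it to $\hat s_t=\sum_{i=1}^{\lceil n/M\rceil}B_{t-iM}$ and sum over $t$. $\blacksquare$

## Appendix B: Proofs for Section 3

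**Proof of Theorem 3.1.** Constants do not depend on $m$ or $\psi$.

*Step 1: A ratio of expectations.* Let $a_1,\dots,a_l$ be an orthonormal basis of $\mathcal L^\perp$. Each $a_i(z)$ is a multiple of $g_{\mathcal L}$. By Bézout's identity, $g_{\mathcal L}$ is a combination of the $a_i(z)$ with polynomial coefficients. A fixed polynomial in $S$ has norm bounded in $N$. Hence (6) gives

$$
E\|\Pi_{\mathcal L^\perp}\mathbf U\|^2=\sum_i\|a_i(S)\psi\|^2\asymp\|g_{\mathcal L}(S)\psi\|^2.
$$

Writing $g_0=g_{\mathfrak M_0^{lin}}$, we obtain

$$
K_m:=\sup_\psi\frac{E\|\Pi_{(\mathfrak M_0^{lin})^\perp}\mathbf U\|^2}{E\|\Pi_{\mathfrak M^\perp}\mathbf U\|^2}\asymp\sup_\psi\frac{\|g_0(S)\psi\|^2}{\|h(S)g_0(S)\psi\|^2}.
$$

Let $\nu<n$ be the multiplicity of $0$ as a zero of $g_0$. The admissible $\psi$ are dense in $\mathbb R^N$, so the vectors $g_0(S)\psi$ are dense in the range of $S^\nu$. On that range $S$ acts as $S_{N-\nu}$. If $\varrho=0$, then $h(S_{N-\nu})$ is singular and $K_m=\infty$. Otherwise Lemma A.2 gives

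$$
K_m\asymp\|h(S_{N-\nu})^{-1}\|^2\asymp\Gamma_m^2.
$$

*Step 2: Critical values.* Under the null, $1+F$ is the ratio of the two quadratic forms in the definition of $K_m$. If $K_m=\infty$, then (7) shows that the size is one for every $C$. Otherwise it gives $C_m(\alpha)\lesssim K_m$. Moreover $C_m(\alpha)\gtrsim1$, because $I_n\in\mathfrak C_m$.

Under i.i.d. standard normal errors, $\|\mathbf U\|^2\le2n$ with probability at least $1/2$. Hence $\{T\ge C\}$ resolves $\sqrt{2n}\,(1+\sqrt{C/c_1})$. For $\varrho>0$ this proves

$$
\Delta_m(\alpha)\lesssim C_m(\alpha)^{1/2}\lesssim\Gamma_m.
$$

*Step 3: Arbitrary tests.* Let $m\ge n$, and let $\tilde\psi$ be admissible for age $m-n$. Take $\psi=(1,0,\dots,0,\tilde\psi)$, with $n-1$ zeros. Then

$$
\mathbf U=(\varepsilon_1,\dots,\varepsilon_n)'+\mathbf W.
$$

Here $\mathbf W$ depends only on presample innovations and has the law of the process with filter $\tilde\psi$ and age $m-n$. Put

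$$
Q_1=\operatorname{dist}^2(\Pi_{\mathfrak M}\mathbf W,\mathfrak M_0),\qquad Q_2=\|\Pi_{\mathfrak M^\perp}\mathbf W\|^2,
$$

and scale $\tilde\psi$ so that $EQ_2=1/128$. By Markov's inequality and Lemma A.1, the event $\{Q_2\le1/16,\ Q_1\ge EQ_1/200\}$ has probability at least $3/4$.

On this event, the law of $\mathbf U$ given $\mathbf W$ is within total variation distance $1/8$ of $P_{\Pi_{\mathfrak M}\mathbf W,I_n}$. A test resolving $(EQ_1/200)^{1/2}$ thus has a null rejection probability of at least $\frac34\cdot\frac38>\alpha$. Taking the supremum over $\tilde\psi$ gives

$$
\Delta_m(\alpha)^2\ge(K_{m-n}-1)/25600.
$$

This completes Part 1. For $\varrho>0$ we have $\Gamma_{m-n}\asymp\Gamma_m$, so the display and (2) give $\Delta_m(\alpha)\gtrsim\Gamma_m$. The finitely many $m<n$ are covered by (2). $\blacksquare$

## Appendix C: Proofs for Section 4

Constants here depend only on $k$. Let $\mathcal I$ be one of $\{1,\dots,p\}$, $\{0,\dots,p-1\}$ and $\{p,\dots,2p\}$. If $d\le k$ and $\mathcal I$ has more than $d$ elements, then vectors $f_i$ in any Euclidean space satisfy

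$$
\frac1p\sum_{t\in\mathcal I}\Big\|\sum_{i=0}^df_i\,(t/p)^i\Big\|^2\asymp\sum_{i=0}^d\|f_i\|^2. \tag{8}
$$

Indeed, the Gram matrices of the monomials are positive definite and converge to a positive definite limit as $p\to\infty$. In particular, $v\asymp n^{-2j-1}$.

**Proof of Theorem 4.1.** *Step 1: Upper bound for the critical value.* Let $\mathbf Y=\mathbf U$ and $p=\lfloor n/2\rfloor\ge k$. Put $\sigma^2=n^{-3}\sum_t\|\hat s_t\|_*^2$. Lemma A.3 gives $\sigma^2\le4E\hat\omega/M$.

Write the fitted trend as $P(t)=\sum_{i<k}b_i(t/p)^i$, where $b_i=p^i\hat\beta_i$ is viewed as a vector in $\mathbb R^N$. Define

$$
G(t)=S^pP(t)-P(t-p)=\sum_{i<k}G_i\,(t/p)^i.
$$

For $p<t\le n$ we have $S^p\mathbf u_t=\mathbf u_{t-p}$ by (6), and therefore $G(t)=\hat u_{t-p}-S^p\hat u_t$.

Let $H$ be the polynomial of degree at most $k$ with $H(t)-H(t-1)=G(t)$ and $H(p)=-S^p\hat s_p$. With $\hat s_0=0$,

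$$
H(t)=\hat s_{t-p}-S^p\hat s_t\qquad(p\le t\le n).
$$

Thus $p^{-1}\sum_{t=p}^{2p}\|H(t)\|_*^2\lesssim n^2\sigma^2$. By (8), the coefficients of $H$ in powers of $t/p$ have norm $\lesssim n\sigma$. Differencing gains a factor $1/p$, so $\|G_i\|_*\lesssim\sigma$.

Comparing coefficients in the definition of $G$ gives

$$
(S^p-I)b_i=G_i+\sum_{l=i+1}^{k-1}\binom li(-1)^{l-i}b_l.
$$

Since $S^N=0$, the Neumann series gives $\|(I-S^p)^{-1}\|\le\lceil N/p\rceil\le4\tau$. Downward induction from $i=k-1$ now yields $\|b_i\|_*\lesssim\tau^{k-i}\sigma$. Consequently

$$
E\hat\beta_j^2/v\lesssim n\tau^{2\delta}\sigma^2\lesssim(n/M)\,\tau^{2\delta}E\hat\omega.
$$

Part 2 of Lemma A.1, with $x=1/\alpha$, gives $C_m(\alpha)\lesssim\alpha^{-2}(n/M)\tau^{2\delta}$.

*Step 2: Upper bound for the radius.* Under i.i.d. standard normal errors, $Z=(\hat\beta_j-\beta_j)/\sqrt v$ is standard normal. Also $E\hat\omega\le1$, because the weight matrix is nonnegative definite with trace $n$. At distance at least $d$ from the null, $T<C$ implies $d\le|Z|+\sqrt{C\hat\omega}$. Markov's inequality gives

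$$
\Pr(T<C)\le(1+\sqrt C)/d. \tag{9}
$$

So the test resolves $2(1+\sqrt C)$. Take $M=n$ and use Step 1.

*Step 3: A family of filters.* In Steps 3–5 assume $m\ge c_0n/\alpha^2$, where $c_0=c_0(k)\ge1$ is sufficiently large. For $0<\lambda\le1$, let $\psi$ have the generating function

$$
\psi(z)=\Big(1+\frac{\lambda z}{1-z}\Big)^{k+1}.
$$

Then $\psi_0=1$, and for $i\ge1$,

$$
\psi_i=f(i),\qquad f(i)=\sum_{l=1}^{k+1}\binom{k+1}{l}\lambda^l\binom{i-1}{l-1}.
$$

The polynomial $f$ has degree $k$ and leading coefficient $\lambda^{k+1}/k!$. Taylor's formula gives

$$
\mathbf u_t=\sum_{i=0}^k\gamma_it^i+w_t,\qquad \gamma_i=\frac1{i!}\sum_{s=0}^{m-1}f^{(i)}(s)\,\varepsilon_{-s}.
$$

Here $\mathbf W=(w_t)=\Psi(\varepsilon_1,\dots,\varepsilon_n)'$ is independent of the $\gamma_i$, and $\Psi=(\psi_{t-s})$ is lower triangular with unit diagonal.

The standard deviation of $\gamma_k$ is $\sigma_\lambda=\lambda^{k+1}\sqrt m/k!$. Since $f^{(j)}$ has degree $\delta\ge1$, (8) gives

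$$
\operatorname{Var}(\gamma_j\mid\gamma_k)=\min_{x\in\mathbb R}\sum_{s=0}^{m-1}\big(f^{(j)}(s)/j!-x\big)^2\gtrsim m^{2\delta}\sigma_\lambda^2.
$$

Define $\vartheta$ by $2\Phi(\vartheta)-1=3\alpha$, so that $3\alpha\le\vartheta\le5\alpha$. The conditional density of $\gamma_j$ is $\lesssim1/(m^\delta\sigma_\lambda)$. Hence, for a small $c'=c'(k)>0$, the event

$$
\mathcal E=\{|\gamma_k|\le\vartheta\sigma_\lambda,\ |\gamma_j|\ge c'm^\delta\sigma_\lambda\}
$$

has probability at least $2.7\alpha$.

Put $\epsilon=\vartheta\sigma_\lambda n^{k+1/2}$, $\gamma=(\gamma_0,\dots,\gamma_{k-1})'$ and $\zeta=(\gamma_kt^k)_{t\le n}$. On $\mathcal E$,

$$
\mathbf U=X\gamma+\zeta+\mathbf W,\qquad\|\zeta\|\le\epsilon,\qquad|\gamma_j|/\sqrt v\ge\epsilon D, \tag{10}
$$

where $D=c''\alpha^{-1}(m/n)^\delta$. The constant $c''=c''(k)>0$ does not depend on $c_0$ or $\lambda$.

*Step 4: Lower bound for the radius.* Choose $\lambda$ so that $\epsilon=1/8$, that is,

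$$
(\lambda n)^{k+1}=\frac{k!\sqrt{n/m}}{8\vartheta}\le\frac{k!}{24\sqrt{c_0}}.
$$

For large $c_0$ we have $\lambda\le1$ and, in Frobenius norm,

$$
\|\Psi-I_n\|_F\le n\max_{1\le i<n}\psi_i\le(1+\lambda n)^{k+1}-1\le1/8.
$$

Condition on presample innovations in $\mathcal E$. The Kullback–Leibler divergence of the conditional law of $\mathbf U$ from $P_{X\gamma,I_n}$ is

$$
\tfrac12\big(\|\Psi-I_n\|_F^2+\|\zeta\|^2\big)\le1/64.
$$

By Pinsker's inequality, the total variation distance is below $1/8$. By (10), a test resolving $D/8$ has a null rejection probability of at least $2.7\alpha\cdot\frac38>\alpha$. Hence $\Delta_m(\alpha)\ge D/8$.

*Step 5: Lower bound for the critical value.* Now choose $\lambda=1$. Then $\psi_i=\binom{i+k}{k}\le n^k$ for $i<n$, so $E\|\mathbf W\|^2\le n^{2k+2}$. For large $c_0$ we have $\epsilon^2\ge2n^{2k+2}$ and $D\ge4$. The event $\mathcal E\cap\{\|\mathbf W\|\le\epsilon\}$ therefore has probability at least $1.35\alpha$. On it, (10) and Lemma A.3 give

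$$
|\hat\beta_j|/\sqrt v\ge\epsilon(D-2)\ge\epsilon D/2,\qquad\hat\omega\le4M\epsilon^2/n.
$$

Thus $(MC_m(\alpha)/n)^{1/2}\ge D/4$.

*Step 6: The remaining values of $m$.* Both $C_m$ and $\Delta_m$ are nonincreasing in $\alpha$. If $m\ge16c_0n$, apply Steps 3–5 at the level $\max(\alpha,\sqrt{c_0n/m})\le1/4$. This gives both asserted lower bounds.

If $m<16c_0n$, then $\tau\asymp1$. In view of (2), it suffices to prove $C_0(1/4)\gtrsim n/M$. Take $\mathbf u_t=\varepsilon_1+\dots+\varepsilon_t$. Write $n^j\hat\beta_j=a'\mathbf U$ and $A_s=\sum_{t\ge s}a_t$.

Summation by parts turns $1=\sum_ta_t(t/n)^j$ into a convex combination of the $A_s$, so some $A_s$ is at least one. Further, $|A_s-A_{s'}|^2\le|s-s'|\,\|a\|^2$ and $\|a\|^2=n^{2j}v\lesssim1/n$. Hence a fixed fraction of the $A_s$ are at least $1/2$, and

$$
\operatorname{Var}(a'\mathbf U)=\sum_sA_s^2\gtrsim n.
$$

It follows that $E\hat\beta_j^2/v\gtrsim n^2$, whereas $E\hat\omega\le Mn$ by Lemma A.3. Now (7) finishes the proof. $\blacksquare$

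**Proof of Corollary 4.2.** Statement 2 is equivalent to $\tau^\delta\sqrt v\to0$. Statement 1 implies that, for each $b>0$, eventually $\Delta_{m_n}(\alpha)\le b/\sqrt v$. So it implies Statement 2 by (4). Conversely, use (9) with $M=n$, $d=b/\sqrt v$ and a valid critical value $C\lesssim\alpha^{-2}\tau^{2\delta}$. $\blacksquare$

## Appendix D: Proofs for Section 5

Let $(\zeta,\eta)$ be centered Gaussian with $E\eta^2=1$, $E\zeta^2=a$ and $E\zeta\eta=b$. Then $\zeta/\eta$ is Cauchy with location $b$ and scale $\sqrt{a-b^2}$. If $a>b^2$ and $x>0$, the addition formula for the cotangent gives

$$
\cot\big(\pi\Pr(|\zeta/\eta|>x)\big)=\frac{x^2-a}{2x\sqrt{a-b^2}}.
$$

Hence the $(1-\alpha)$-quantile of $|\zeta/\eta|$ is $\phi_\alpha(a,b)$. This is also true if $a=b^2$.

The next lemma uses the classical proof of Wirtinger-type inequalities (Hardy, Littlewood and Pólya, 1952, Chapter VII).

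**Lemma D.1.** *Let $f$ be Lipschitz on $[0,1]$, with $f(0)=0$ and $\int f'^2=1$. Put $a=\int f^2$ and $b=\int ff'=f(1)^2/2$. Then $\phi_\alpha(a,b)\le\kappa_\alpha$. If $f$ is proportional to $\sin(\theta x)$ with $\pi/2\le\theta\le\pi$, then $(a,b)=(a_\theta,b_\theta)$.*

**Proof.** The last claim is a direct integration. For $0<\theta<\pi$, integration by parts gives

$$
0\le\int_0^1\big(f'(x)-\theta\cot(\theta x)f(x)\big)^2dx=1-\theta^2a-2b\,\theta\cot\theta,
$$

with equality at $(a_\theta,b_\theta)$. Since $\phi_\alpha$ increases in $a$ and decreases in $b\ge0$, it suffices to find $\theta\in[\pi/2,\pi]$ with $a\le a_\theta$ and $b\ge b_\theta$.

If $b\ge b_{\pi/2}$, take $\theta=\pi/2$. If $0<b<b_{\pi/2}$, choose $\theta$ with $b_\theta=b$, which is possible because $b_\pi=0$. In both cases the display gives $a\le a_\theta$. If $b=0$, letting $\theta\uparrow\pi$ gives $a\le\pi^{-2}=a_\pi$. $\blacksquare$

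**Proof of Theorem 5.1.** Put $x=(1,\dots,n)'$ and $Q(y)=\hat\omega(y)/(n\Omega_0)=y'By$, with $B$ symmetric. Then $B$ is nonnegative definite, $Be_+=0$ and $x'Bx=1$. Lemma A.3 gives $\|B\|\le M/(n^2\Omega_0)$. Under the null, $\Omega_0T=\bar{\mathbf u}^2/Q(\mathbf U)$, where $\bar{\mathbf u}$ is the mean of the errors.

*Step 1: Validity.* Let $a=Bx$. Then

$$
a'e_+=0,\qquad a'x=1,\qquad(a'y)^2\le Q(y),\qquad\|a\|^2\le\|B\|.
$$

Put $A_t=\sum_{i\ge t}a_i$, so that $A_1=0$ and $\sum_tA_t=1$. Define $\eta=a'\mathbf U$ and $\xi=\sum_tA_t\mathbf u_t$. By (6),

$$
(I-S)\xi=\sum_{t\ge2}A_t(\mathbf u_t-\mathbf u_{t-1})=\eta.
$$

Moreover $\xi-\bar{\mathbf u}=\sum_tA_t\hat u_t=\sum_ta_t\hat s_t$. The Cauchy–Schwarz inequality and Lemma A.3 give

$$
|\xi-\bar{\mathbf u}|\le M\lceil n/M\rceil\,Q(\mathbf U)^{1/2}\le(2n-1)\,Q(\mathbf U)^{1/2}.
$$

With $\zeta=(\xi-\eta/2)/N$, we conclude that almost surely

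$$
(\Omega_0T)^{1/2}\le N|\zeta/\eta|+2n-\tfrac12. \tag{11}
$$

Rescale $\psi$ so that $\|\eta\|_*=1$. In coordinates, $\xi_i=\eta_0+\dots+\eta_i$. Let $f$ be continuous, with $f(0)=0$ and $f'=\sqrt N\eta_i$ on $(i/N,(i+1)/N)$. The average of $f$ over that interval is $\sqrt N\zeta_i$. Hence

$$
\int f'^2=1,\qquad E\zeta^2\le\int f^2,\qquad E\zeta\eta=\int ff'.
$$

Lemma D.1 gives $\Pr(|\zeta/\eta|>\kappa_\alpha)\le\alpha$. Together with (11), this proves the validity of (5). It also bounds the limit superior in the theorem by $\kappa_\alpha$.

*Step 2: Sharpness.* Let $m\ge n$. Take a maximizer $\theta$ in the definition of $\kappa_\alpha$, and put $\nu=\theta/m$ and $\psi_i=\sin((i+1)\nu)/\nu$. Up to scale, this is the filter $(1-2z\cos\nu+z^2)^{-1}$. Now define

$$
\xi=\sum_{s=0}^{m-1}\frac{\sin((s+1)\nu)}{\nu}\,\varepsilon_{-s},\qquad\eta=\sum_{s=0}^{m-1}\cos((s+1)\nu)\,\varepsilon_{-s}.
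$$

Then $\mathbf U=\xi e_++\eta x+\mathbf W$, where

$$
w_t=\xi(\cos t\nu-1)+\eta\Big(\frac{\sin t\nu}{\nu}-t\Big)+\sum_{s=1}^t\psi_{t-s}\varepsilon_s.
$$

We have $\|\xi\|_*\le m^{3/2}$, $\|\eta\|_*\le m^{1/2}$ and $|\psi_i|\le i+1$. It follows that $\|w_t\|_*\lesssim n^{3/2}$, with an absolute constant.

At the data vector $x$ we have $\sum_t\hat s_t^2=(n^5-n)/120$, so Lemma A.3 gives $\Omega_0\gtrsim Mn$. Thus $\|B\|\lesssim n^{-3}$ and $EQ(\mathbf W)\lesssim n$. Since $Q^{1/2}$ is a seminorm,

$$
Q(\mathbf U)^{1/2}=|\eta|+O_P(\sqrt n),\qquad\bar{\mathbf u}=\xi+O_P(n\sqrt m).
$$

The covariance matrix of $(m^{-3/2}\xi,\,m^{-1/2}\eta)$ converges to the Gram matrix of $\sin(\theta\,\cdot)/\theta$ and its derivative in $L^2[0,1]$. This matrix is nonsingular. Therefore, as $m/n\to\infty$, the variable $(\Omega_0T)^{1/2}/m$ converges in law to the modulus of a nondegenerate Cauchy variable. The $(1-\alpha)$-quantile of this limit is $\phi_\alpha(a_\theta,b_\theta)=\kappa_\alpha$, so the limit inferior is at least $\kappa_\alpha$. $\blacksquare$

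**Proof of Proposition 5.2.** Let $\varepsilon^{(i)}$ be the innovation vector of block $i$, and let $\mathcal F_i$ be generated by the first $i$ such vectors. Put $\zeta_i=a'\Psi\varepsilon^{(i)}$, where $\Psi=(\psi_{t-s})$ is $p\times p$ and lower triangular. The $\zeta_i$ are i.i.d. centered normal with positive variance, which we scale to one.

Under the null $d_1=\zeta_1$, and $d_i-\zeta_i$ is $\mathcal F_{i-1}$-measurable for $i\ge2$. Given $\mathcal F_{i-1}$, the variable $d_i^2$ is thus noncentral $\chi_1^2$, and so is stochastically at least $\chi^2_1$. By backward induction on $i$, the sum $\sum_{l=i}^Jd_l^2$ is stochastically at least $\chi^2_{J-i+1}$ given $\mathcal F_{i-1}$. Taking $i=2$ bounds the rejection probability by that of Student's test. $\blacksquare$

**Proof of Theorem 5.3.** Put $\ell=\log(1/\alpha)$.

*Upper bound.* Use Proposition 5.2 with $\nu=\lceil\ell\rceil$, $J=\nu+1\le n$ and $p=\lfloor n/J\rfloor\ge n/(2J)$. Averaging the Gaussian tail bound over the denominator gives $\Pr(|t_\nu|\ge x)\le(1+x^2/\nu)^{-\nu/2}$. So the critical value is at most $3\sqrt\nu$.

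Under i.i.d. standard normal errors, $\operatorname{Var}(d_1)=1/p$ and $Ed_i^2\le2/p$ for $i\ge2$. With probability at least $1/2$ we therefore have both $|d_1-\beta|\le2/\sqrt p$ and $\nu^{-1}\sum_{i\ge2}d_i^2\le8/p$. The test thus resolves $\sqrt{2J}\,(2+3\sqrt{8\nu})\lesssim\ell$.

*Lower bound.* Suppose a test of size at most $\alpha$ resolves $d$. If $d>n$, then $d>\ell$ and we are done. Otherwise put $\lambda=d/n$, $\psi_0=1$ and $\psi_i=\lambda$ for $i\ge1$. Let $\Psi=(\psi_{t-s})$ be the corresponding $n\times n$ lower triangular matrix.

The $i$th subdiagonal of $\Psi^{-1}$ has entries $-\lambda(1-\lambda)^{i-1}$, and $(\Psi^{-1}e_+)_t=(1-\lambda)^{t-1}$. The Kullback–Leibler divergence of $P_{de_+/\sqrt n,I_n}$ from $P_{0,\Psi\Psi'}$ is therefore

$$
\frac12\Big(\|\Psi^{-1}-I_n\|_F^2+\frac{d^2}n\|\Psi^{-1}e_+\|^2\Big)\le\frac12\Big(n\lambda+\frac{d^2}{n\lambda}\Big)=d.
$$

The test rejects with probability at least $1/2$ under the first law and at most $\alpha$ under the second. The data processing inequality gives $d\ge\ell/2-\log2$. With (2), this implies $d\ge\ell/5$. $\blacksquare$
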